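# Minimax Differential Network Analysis for Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compositional data determine the difference of two latent $p\times p$ precision matrices only approximately. We find the exact order of this ambiguity and construct an estimator that attains it. Suppose that both matrices have eigenvalues in $[1/R,R]$, and that their difference has at most $s$ nonzero entries, at most $d$ per row. There is a sharp phase transition at $s/p=4R^2/(1+R^2)^2$. Above it, no estimator is uniformly consistent, whatever the sample size. Below it, given $n\gtrsim s\log p$ observations per group, the minimax Frobenius rate is $(s\log p/n)^{1/2}+\{\min(s,d^2)/p\}^{1/2}$. If also $n\gtrsim d^2\log p$, the minimax elementwise rate is $(\log p/n)^{1/2}+(d/p)^{1/2}$. No coherence condition or $\ell_1$ bound is needed. The centered log-ratio proxy used in earlier work cannot deliver these rates, so our estimator corrects it with a data-driven set of reference components.

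*Key words and phrases:* Compositional data analysis, Differential network analysis, Identifiability, Minimax rate, Phase transition.

## 1. Introduction

Sequencing studies of microbial communities report the proportions of $p$ taxa, while the absolute abundances remain hidden. Such compositional data carry information only about log-ratios (Aitchison, 1982). Yet a comparison of two conditions often concerns the absolute scale. A natural target is the difference $\Delta_0$ between the precision matrices of the two latent log-abundance vectors, which can be sparse when neither matrix is.

Ma et al. (2026) gave the first rates of convergence for this problem. Their DNA-Coda estimator treats the difference $\Delta_c$ of the centered log-ratio (CLR) precision matrices as a proxy for $\Delta_0$. With $n$ the smaller sample size, their Theorem 1 bounds the elementwise error by a multiple of

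$$(1+|\Delta_0|_1)\sqrt{\frac{\log p}{n}}+\frac{|\Delta_0|_1}{\sqrt p},$$

and the Frobenius error by $\sqrt s$ times this quantity. The sparsity $s$ and the bound on $|\Delta_0|_1$ are held fixed, and the off-diagonal CLR covariances must be $O(1/s)$. For growing $s$, their Remark 1 bounds the proxy error by $O(s/\sqrt p)$, which vanishes when $s=o(\sqrt p)$.

These results leave open how much of the identification error is unavoidable and how large the differential network may be. We answer both questions. Let $d$ be the largest number of nonzero entries in a row of $\Delta_0$. Our contributions are the following.

1. **A sharp identifiability threshold.** Put $\theta^*=4R^2/(1+R^2)^2$, where $R$ is the spectral bound. When $s/p$ stays below $\theta^*$, the worst-case identification error has exact order $\sqrt{d/p}$ elementwise and $\sqrt{\min(s,d^2)/p}$ in Frobenius norm. When $s/p$ stays above $\theta^*$, it is bounded away from zero, even for $d=1$.

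2. **A correction to the CLR proxy.** The matrix $\Delta_c$ can contain spurious edges of size $s/p$. We remove this bias using components that a pilot estimate leaves unchanged. The correction works all the way up to $\theta^*$ and needs no minimum signal strength.

3. **Minimax rates and support recovery.** We prove upper bounds with growing $s$, no coherence condition, no factor $|\Delta_0|_1$, and only four moments. Lower bounds match them in Frobenius norm for $n\gtrsim s\log p$, and elementwise for $n\gtrsim(s+d^2)\log p$.

### 1.1 Related Work

The closest work is Ma et al. (2026), whose model and estimating equation we adopt. Earlier, He and Deng (2019) proposed direct estimators for this problem without rates. For a single population, approximate identifiability was established by Cao et al. (2019) for covariance matrices and by Zhang et al. (2025) for precision matrices. We use an identity from the latter paper. These identifiability results measure the distance from the target to its CLR proxy. Our lower bounds instead compare latent models that generate identical compositions, so they apply to every estimator.

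A second line of work assumes that the latent vectors are observed. Zhao et al. (2014) and Yuan et al. (2017) obtained elementwise bounds under coherence and irrepresentability conditions, respectively. Zhao et al. (2024) obtained the minimax Frobenius rate $(s\log p/n)^{1/2}$ for bounded $|\Delta_0|_1$ and $n\gg s^2\log p$. Hellstern et al. (2026) debiased the same estimating equation by multiplying it by estimated inverses on both sides, as we do. No identification error arises in these papers.

Several of our tools have known origins. Debiasing with a nonsparse approximate inverse goes back to Javanmard and Montanari (2014). We build ours from a Neumann series so that it inverts the population covariance. Medians of means are reviewed by Lugosi and Mendelson (2019), and are combined with thresholded gradient steps in, for example, Zhou et al. (2026). Reference taxa are used in differential abundance testing (Brill et al., 2022). The number $\theta^*$ is the constant in the Kantorovich and Wielandt inequalities (Horn and Johnson, 2013). One of our sampling lower bounds adapts an argument of Ren et al. (2015).

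### 1.2 Organization of the Article

Section 2 analyzes the CLR proxy and defines the estimator. Section 3 states the upper bounds, the threshold and the lower bounds. Section 4 discusses limitations. All proofs are in the Supplementary Material that follows it.

## 2. Reference-Corrected Differential Network Analysis

**Notations:** We write $|\cdot|_q$ for elementwise $\ell_q$-norms. The spectral norm, Frobenius norm and maximum absolute column sum are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The coordinate vectors are $e_1,\dots,e_p$, and $1_V$ is the indicator vector of a set $V$. Let $u=p^{-1/2}(1,\dots,1)^\top$ and $G=I-uu^\top$. The map $\operatorname{soft}_\tau(t)=\operatorname{sgn}(t)(|t|-\tau)_+$ acts entrywise. For sample sizes $n_X,n_Y$, put

$$n=\min(n_X,n_Y),\qquad \lambda=\sqrt{\frac{\log p}{n}},\qquad \mu=\lambda+\frac1{\sqrt p},\qquad \epsilon=\lambda+\sqrt{\frac dp}.$$

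### 2.1 Compositional Differential Network Matrix

Let $T_X\in\mathbb R^p$ be a latent log-basis vector with precision matrix $\Omega_{X,0}$. We observe the composition $\exp(T_X)/|\exp(T_X)|_1$, or equivalently the CLR vector $Z_X=GT_X$. Let $\Sigma_{X,c}$ be the covariance matrix of $Z_X$, and let $\Omega_{X,c}$ be its Moore–Penrose inverse. Theorem 1 of Zhang et al. (2025) states that

$$\Omega_{X,c}=\Omega_{X,0}-\frac{\Omega_{X,0}uu^\top\Omega_{X,0}}{u^\top\Omega_{X,0}u}.\tag{2.1}$$

The subscript $Y$ refers to the second group. The target is $\Delta_0=\Omega_{Y,0}-\Omega_{X,0}$, and its proxy is $\Delta_c=\Omega_{Y,c}-\Omega_{X,c}$.

Fix a constant $R>1$. The integers $1\le d\le s$ may grow with $p$. Call a set of matrix positions *admissible* if it has at most $s$ elements, with at most $d$ in each row and each column. Both triangles and the diagonal are counted. Our parameter class is

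$$\mathcal U(s,d,R)=\left\{(\Omega_{X,0},\Omega_{Y,0}):\ \begin{array}{l}\text{both matrices have eigenvalues in }[1/R,R],\\ \text{and the support of }\Delta_0\text{ is admissible}\end{array}\right\}.$$

Define $w_X=\Omega_{X,0}u/(u^\top\Omega_{X,0}u)$, and $w_Y$ likewise. Put $b=\Delta_0u$ and $\beta=u^\top\Delta_0u$.

**Proposition 1.** *On $\mathcal U(s,d,R)$,*

$$L:=\Delta_0-\Delta_c=w_Xb^\top+bw_Y^\top-\beta w_Xw_Y^\top,\tag{2.2}$$

*where $|w_X|_2,|w_Y|_2\le R$, $\ |b|_\infty\le R\sqrt{d/p}$, $\ |b|_2\le R\sqrt{s/p}$ and $|\beta|\le Rs/p$.*

The first two terms in (2.2) have entries of size $O(\sqrt{d/p})$. The third can be much larger.

**Remark 1.** Let $s\le p-2$, $V=\{1,\dots,s\}$ and $h=e_{p-1}+e_p$. For a small constant $t>0$, take $\Omega_{X,0}=I+t(hu^\top+uh^\top)$ and $\Delta_0=t\operatorname{diag}(1_V)$, so that $d=1$. Then (2.2) gives $(\Delta_c)_{p-1,p}\ge t^3s/(R^2p)$, although $(\Delta_0)_{p-1,p}=0$. Also, $\|L\|_F\ge|Lu|_2=t\sqrt{s/p}$. Hence, when $s\asymp p$, any estimator consistent for $\Delta_c$ is inconsistent for $\Delta_0$.

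The next result allows the third term to be recovered.

**Proposition 2.** *Let $\theta<\theta^*=4R^2/(1+R^2)^2$, and let $x=1_V/\sqrt p$ with $|V|\le\theta p$. On $\mathcal U(s,d,R)$,*

$$\min\{w_X^\top(u-x),\,w_Y^\top(u-x)\}\ge2c_\theta,\qquad c_\theta=\tfrac14\sqrt{1-\theta}\,\big(\sqrt{1-\theta}-\sqrt{1-\theta^*}\big)>0.$$

To see its use, suppose that $V$ indexes all nonzero rows of $\Delta_0$, so that its complement is a set of unchanged reference components. Write $k_X=w_X^\top(u-x)$ and $k_Y=w_Y^\top(u-x)$. Then (2.2) yields

$$\Delta_cx=k_Y(b-\beta w_X),\qquad x^\top\Delta_c=k_X(b-\beta w_Y)^\top,\qquad x^\top\Delta_cx=\beta k_Xk_Y.$$

When $|\beta|$ dominates $|b|_\infty$, the identifiable matrix $\Delta_cxx^\top\Delta_c/(x^\top\Delta_cx)$ therefore approximates $\beta w_Xw_Y^\top$. We now turn this observation into an estimator.

### 2.2 Reference-Corrected Estimation

Put $\Gamma_X=\Sigma_{X,c}+uu^\top$, and define $\Gamma_Y$ likewise. Both have eigenvalues in $[1/R,R]$, and $\Gamma_Y^{-1}-\Gamma_X^{-1}=\Delta_c$. Thus, for every matrix $B$,

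$$\Psi(B):=\Gamma_X-\Gamma_Y-\Gamma_XB\Gamma_Y=\Gamma_X(\Delta_c-B)\Gamma_Y.\tag{2.3}$$

The procedure uses constants $c_1,c_2,c_3,C_0$, which are chosen in the proofs, and two basic operations.

*Estimation on a batch.* Fix $\xi>0$ and set

$$\rho=1-R^{-4},\qquad m=\lceil2R^4\log(1/\lambda)\rceil,\qquad \ell=\lceil8(\xi+2)\log p\rceil.$$

A *batch of order* $i\le m$ consists of $i\ell$ blocks. Each block holds $n_i=\lfloor n/(8i^3\ell)\rfloor$ previously unused observations from each group. We use at most four batches of each order, and hence fewer than $n$ observations per group.

On a block, replace $\Sigma_{X,c}$ and $\Sigma_{Y,c}$ by the averages of $Z_XZ_X^\top$ and $Z_YZ_Y^\top$. To estimate $y^\top\Gamma_Xz$, $y^\top\Gamma_Yz$ or $y^\top(\Gamma_X-\Gamma_Y-\Gamma_XB\Gamma_Y)z$ on a batch, take the median of the resulting block values. Write $\widehat\Psi_i(B)$ for the entrywise estimate of $\Psi(B)$ on a new batch of order $i$.

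*Sparsification.* Given a matrix $A$, first replace it by $(A+A^\top)/2$. Visit its positions in decreasing order of magnitude, and accept a position whenever the accepted set stays admissible. The matrix $\mathcal P(A)$ retains entry $(j,k)$ if both $(j,k)$ and $(k,j)$ were accepted, and is zero elsewhere.

**Step 1 (Pilot).** Let $\Pi$ be the Frobenius projection onto $\{B:\|B\|_2\le R,\ \|B\|_F\le R\sqrt s\}$. Start from $B=0$ and, for $i=m,\dots,1$, update

$$B\leftarrow\Pi\big[\operatorname{soft}_{3c_1i^3\lambda}\{B+R^{-2}\widehat\Psi_i(B)\}\big].$$

Put $\widetilde\Delta=\mathcal P(B)$, and let $V$ index its nonzero rows. Define $x=1_V/\sqrt p$, $\ \tilde b=\widetilde\Delta u$ and $\mathcal D=\{e_1,\dots,e_p,x,\tilde b\}$.

**Step 2 (Approximate inverses).** Put $H_0=I$. For $i=1,\dots,m$, let $\hat\gamma_i(y,z)$ estimate $y^\top\Gamma_X(H_{i-1}z)$ on a new batch of order $i$. Let $H_i$ be the matrix of least Frobenius norm such that $\|H_i\|_2\le\rho^i$ and

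$$\big|y^\top(H_i-H_{i-1})z+R^{-1}\hat\gamma_i(y,z)\big|\le c_1i^3\rho^{i-1}\lambda|y|_2|z|_2\quad\text{for all }y,z\in\mathcal D.$$

Take $H_i=0$ if there is no such matrix. Set $M_X=R^{-1}\sum_{i=0}^{m-1}H_i$. Construct $M_Y$ in the same way from the same batches, and define

$$\Phi(B)=B+M_X^\top\Psi(B)M_Y.$$

Since $y^\top\Phi(B)z=y^\top Bz+(M_Xy)^\top\Psi(B)(M_Yz)$, this quantity can also be estimated on a batch. Write $\widehat\Phi_i(B)$ for the entrywise estimate on a new batch of order $i$.

**Step 3 (Reference correction).** On one new batch of order 1, compute entrywise estimates $A$, $a$, $a'$ and $q$ of $\Phi(\widetilde\Delta)$, $\Phi(\widetilde\Delta)x$, $\Phi(\widetilde\Delta)^\top x$ and $x^\top\Phi(\widetilde\Delta)x$, respectively. Set

$$\widehat\Theta=\begin{cases}q^{-1}\operatorname{soft}_{c_2\epsilon}(a)\operatorname{soft}_{c_2\epsilon}(a')^\top,&|q|>2c_2\epsilon,\\0,&\text{otherwise},\end{cases}\qquad\check\Delta=\mathcal P(A-\widehat\Theta).$$

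**Step 4 (Elementwise refinement).** If $n<C_0d^2\log p$, return $\widehat\Delta=\check\Delta$. Otherwise start from $B=\check\Delta$ and $\delta_{m+1}=c_3$. For $i=m,\dots,1$, set $\delta_i=\delta_{i+1}/2+c_3i^3\epsilon$, let $F$ be the symmetric part of $\widehat\Phi_i(B)-\widehat\Theta$, and move each $B_{jk}$ to the nearest point of $[F_{jk}-\delta_i/2,\,F_{jk}+\delta_i/2]$. Return the final $B$ as $\widehat\Delta$.

The procedure requires only sorting, matrix arithmetic and convex programs of polynomial size.

## 3. Theoretical Properties

The upper bounds rest on two assumptions.

**Assumption 1.** The pair $(\Omega_{X,0},\Omega_{Y,0})$ belongs to $\mathcal U(s,d,R)$, and $s\le\theta p$ for a constant $\theta<\theta^*$.

**Assumption 2.** The two samples are independent, and each is i.i.d. The vectors $T_X$ and $T_Y$ have mean zero, and $E(y^\top T_X)^4\le K$ and $E(y^\top T_Y)^4\le K$ for every unit vector $y$.

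For large $p$, Assumption 1 covers the fixed-sparsity class of Ma et al. (2026). Assumption 2 follows from either of their tail conditions, namely sub-Gaussianity or $4\gamma+4+\varepsilon$ moments with $p=O(n^\gamma)$. We impose no counterpart of their coherence condition.

In Lemma 1 and Theorem 1, the constants $c_1,c_2,c_3,C_0,C$ depend only on $(R,K,\theta,\xi)$. The lemma shows that, apart from uniform noise, the error left after the correction is concentrated on a few rows and columns.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and $n\ge C_0s\log p$. With probability at least $1-64p^{-\xi}$, we can write $A-\widehat\Theta=\Delta_0+N+J$, where*

$$|N|_\infty\le C\lambda,\qquad\|J\|_F\le C\sqrt s\,\mu,\qquad|J_{jk}|\le h_j+h_k$$

*for a nonnegative vector $h$ with $|h|_2\le C(\epsilon+\sqrt{sd}\,\lambda^2)$.*

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n\ge C_0s\log p$. With probability at least $1-64p^{-\xi}$,*

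$$\|\widehat\Delta-\Delta_0\|_F\le C\left\{\sqrt{\frac{s\log p}{n}}+\sqrt{\frac{\min(s,d^2)}{p}}\right\},\tag{3.1}$$

$$|\widehat\Delta-\Delta_0|_\infty\le C\left\{\sqrt{\frac{\log p}{n}}+\sqrt{\frac dp}+\frac{\sqrt{sd}\,\log p}{n}\,I(n<C_0d^2\log p)\right\}.\tag{3.2}$$

For fixed $s$, Theorem 1 gives the rates of Ma et al. (2026) under weaker conditions. For growing $s$, the rates themselves improve. Consider a network of bounded degree with entries of order one. Even if their bounds extended to this case, their identification terms would be $s/\sqrt p$ and $s^{3/2}/\sqrt p$. Both of ours are $p^{-1/2}$, and they remain so when $s$ is proportional to $p$.

We next show that neither these terms nor the constant $\theta^*$ can be improved. Call two parameter pairs *indistinguishable* if, with centered Gaussian log-basis vectors, they generate the same distribution of compositions in each group.

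**Theorem 2.** *(a) Let $1\le d\le s\le p$. The class $\mathcal U(s,d,R)$ contains two indistinguishable pairs whose differential matrices satisfy $|\Delta_0-\Delta_0'|_\infty\ge c\sqrt{d/p}$. It also contains two indistinguishable pairs with $\|\Delta_0-\Delta_0'\|_F\ge c\sqrt{\min(s,d^2)/p}$. Here $c>0$ depends only on $R$.*

*(b) Let $\theta^*<\theta\le1$ and $s\ge\theta p$. Then $\mathcal U(s,1,R)$ contains two indistinguishable pairs with $|\Delta_0-\Delta_0'|_\infty\ge c$, where $c>0$ depends only on $(R,\theta)$.*

For bounded degree, the worst-case identification error thus jumps from order $p^{-1/2}$ to order one as $s/p$ crosses $\theta^*$. Adding the sampling error gives the minimax lower bounds.

**Theorem 3.** *Fix $\nu\in(0,1/2)$. There are positive constants $c,C_0',p_0$, depending only on $(R,\nu)$, with the following property. If $p\ge p_0$, $s\le p$ and $n\ge C_0's\log p$, then every estimator $\bar\Delta$ based on the compositions satisfies*

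$$\sup P\left[\|\bar\Delta-\Delta_0\|_F\ge c\left\{\sqrt{\frac{s\log p}{n}}+\sqrt{\frac{\min(s,d^2)}p}\right\}\right]\ge\frac14,$$

$$\sup P\left[|\bar\Delta-\Delta_0|_\infty\ge c\left\{\sqrt{\frac{\log p}{n}}+\sqrt{\frac dp}+\frac{d\log p}{n}I(d\le p^{1/2-\nu})\right\}\right]\ge\frac14.$$

*The suprema are over the centered Gaussian models in $\mathcal U(s,d,R)$.*

These Gaussian models satisfy Assumption 2 with $K=3R^2$. Hence (3.1) is the minimax rate throughout the range of Theorem 1. The bound (3.2) is also minimax in either of two cases:

- If $n\ge\min(C_0d^2,\sqrt{sp})\log p$, the rate is $\sqrt{\log p/n}+\sqrt{d/p}$.
- If $d\asymp s$ and $s\le p^{1/2-\nu}$, the rate is $\sqrt{\log p/n}+\sqrt{s/p}+s\log p/n$. This includes the class with no degree restriction.

Support recovery follows from the elementwise bound.

**Corollary 1.** *Under the conditions of Theorem 1, let $\tau$ be at least the right side of (3.2). Suppose that every nonzero entry of $\Delta_0$ exceeds $2\tau$ in magnitude. Then the matrix with entries $\widehat\Delta_{jk}I(|\widehat\Delta_{jk}|>\tau)$ has the sign pattern of $\Delta_0$ with probability at least $1-64p^{-\xi}$.*

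## 4. Discussion

Below the threshold $\theta^*$, the elementwise cost of observing only proportions is set by the largest degree of the differential network. The total number of changes affects the CLR proxy, but that bias can be removed as long as enough reference components remain.

Three questions are left open. First, we have not determined the behavior when $s/p\to\theta^*$. Second, outside the two cases listed after Theorem 3, our elementwise upper and lower bounds can differ in their last terms. Third, the estimator takes the class parameters as inputs and splits the sample many times. It is designed to establish the rates, and we make no claim about its numerical performance at moderate sample sizes.

## Supplementary Material

In Sections S2–S4, $C$ denotes a constant that depends only on $(R,K,\theta,\xi)$. We choose $c_1$, $c_2$, $c_3$ and $C_0$ in that order, and $C$ never depends on $c_3$ or $C_0$. We repeatedly use $s\le p$, $\ \mu\le\epsilon$ and $\sqrt s\lambda\le C_0^{-1/2}\le1$.

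### S1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By (2.1), $\Omega_{X,c}=(I-w_Xu^\top)\Omega_{X,0}$ and $\Omega_{Y,c}=\Omega_{Y,0}(I-uw_Y^\top)$. Both matrices are symmetric and annihilate $u$. Hence

$$(I-w_Xu^\top)\Delta_0(I-uw_Y^\top)=(I-w_Xu^\top)\Omega_{Y,c}-\Omega_{X,c}(I-uw_Y^\top)=\Delta_c,$$

which expands to (2.2).

Since $u^\top\Omega_{X,0}^2u\le Ru^\top\Omega_{X,0}u$, we have $|w_X|_2^2\le R/(u^\top\Omega_{X,0}u)\le R^2$. The same holds for $w_Y$. The spectral bounds and sparsity give

$$\|\Delta_0\|_2\le R,\qquad\|\Delta_0\|_1\le R\sqrt d,\qquad\|\Delta_0\|_F\le R\sqrt s.\tag{S.1}$$

The second inequality bounds $|b|_\infty$. Let $u_0$ be the restriction of $u$ to the nonzero rows of $\Delta_0$. Then $|u_0|_2^2\le s/p$, $\ b=\Delta_0u_0$ and $\beta=u_0^\top\Delta_0u_0$, which give the remaining bounds. ∎

**Proof of Proposition 2.** Put $z=u-x$, so that $z^\top u=|z|_2^2\ge1-\theta$. With $\bar R=(R+1/R)/2$,

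$$\|\Omega_{X,0}-\bar RI\|_2\le(R-1/R)/2=\bar R\sqrt{1-\theta^*}.$$

Therefore $z^\top\Omega_{X,0}u\ge\bar R|z|_2(|z|_2-\sqrt{1-\theta^*})\ge4\bar Rc_\theta$. Divide by $u^\top\Omega_{X,0}u\le2\bar R$. The argument for $Y$ is identical. ∎

### S2. Auxiliary Lemmas

**Lemma S1.** *For a sufficiently large $c_1$, there is an event $\mathcal E$ of probability at least $1-64p^{-\xi}$ on which every median computed by the procedure obeys the following bounds. On a batch of order $i$, the error for $y^\top\Gamma_Xz$ or $y^\top\Gamma_Yz$ is at most $c_1i^3\lambda|y|_2|z|_2$. The error for $y^\top\Psi(B)z$ is at most*

$$c_1i^3\lambda\,(1+\|B\|_2+\lambda\|B\|_F)\,|y|_2|z|_2.$$

**Proof.** We have $8m^3\ell/n\le C\lambda^2\log^3(1/\lambda)\le1$ for large $C_0$. Thus $n_i\ge1$ and $1/n_i\le Ci^3\lambda^2$ for all $i\le m$.

Condition on the earlier batches, which fixes $y$, $z$ and $B$. By homogeneity, take $|y|_2=|z|_2=1$. Let $U_X$ and $U_Y$ be the errors of the two covariance estimates on one block. Assumption 2 and the Cauchy–Schwarz inequality give $E(y^\top U_Xz)^2\le K/n_i$, and likewise for $U_Y$. The block error for $\Psi(B)$ is

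$$U_X-U_Y-U_XB\Gamma_Y-\Gamma_XBU_Y-U_XBU_Y.$$

By independence of the groups, and then summing over the columns of $B$,

$$E(y^\top U_XBU_Yz)^2\le(K/n_i)\,E|B^\top U_Xy|_2^2\le(K/n_i)^2\|B\|_F^2.$$

The root mean squared error on a block is therefore at most

$$\sigma=2\sqrt{K/n_i}\,(1+R\|B\|_2)+K\|B\|_F/n_i.$$

For $y^\top\Gamma_Xz$ and $y^\top\Gamma_Yz$, take $\sigma=\sqrt{K/n_i}$ instead. Choose $c_1$ so that the stated bounds are at least $2\sigma$.

A block errs by more than $2\sigma$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-i\ell/8}\le p^{-(\xi+2)i}$. Each batch supplies at most $8p^2$ medians. The total failure probability is thus at most $32p^2\sum_{i\ge1}p^{-(\xi+2)i}\le64p^{-\xi}$. ∎

For a set $\mathcal K$ of positions, let $W_{\mathcal K}$ agree with $W$ on $\mathcal K$ and vanish elsewhere. Define $\|W\|_*=\max\|W_{\mathcal K}\|_F$, where the maximum is over admissible sets.

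**Lemma S2.** *For every matrix $A$,*

$$\|\mathcal P(A)-\Delta_0\|_F\le4\|A-\Delta_0\|_*,\qquad|\mathcal P(A)-\Delta_0|_\infty\le2|A-\Delta_0|_\infty.$$

**Proof.** Both norms on the right are invariant under transposition, so we may take $A$ symmetric. Put $W=A-\Delta_0$. Let $S$ be the support of $\Delta_0$ and $\mathcal K$ the accepted set.

Assign each position in $S\setminus\mathcal K$ to one constraint that was full when it was visited: its row, its column or the total budget. Suppose that a constraint of capacity $\kappa\in\{d,s\}$ receives $t\ge1$ positions. The $\kappa$ accepted positions that fill it were visited before all $t$ of them. Because $S$ is admissible, at most $\kappa-t$ of those accepted positions lie in $S$.

The $t$ rejected positions can therefore be matched to distinct positions of $\mathcal K\setminus S$ in the same constraint, at which $|A|$ is at least as large. At those positions $A=W$. Each position belongs to three constraints, so

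$$\|A_{S\setminus\mathcal K}\|_F\le\sqrt3\,\|W\|_*,\qquad|A_{S\setminus\mathcal K}|_\infty\le|W|_\infty.$$

Let $\mathcal K'$ be the intersection of $\mathcal K$ with its transpose. By symmetry, the same bounds hold for $S\setminus\mathcal K'$, with $\sqrt6$ in place of $\sqrt3$. The lemma follows from $\mathcal P(A)-\Delta_0=W_{\mathcal K'\cup S}-A_{S\setminus\mathcal K'}$ and $\sqrt2+\sqrt6<4$. ∎

**Lemma S3.** *On $\mathcal E$, the symmetric matrix $D=\Delta_0-\widetilde\Delta$ satisfies*

$$\|D\|_F\le C\sqrt s\,\mu\le C,\qquad|D|_1\le Cs\mu,\qquad\|D\|_1\le C\sqrt d.\tag{S.2}$$

**Proof.** The operator $\mathcal A(B)=\Gamma_XB\Gamma_Y$ is self-adjoint for the Frobenius inner product, with spectrum in $[R^{-2},R^2]$. By (2.3), $B+R^{-2}\Psi(B)=\Delta_0+W$, where

$$W=(\mathrm{Id}-R^{-2}\mathcal A)(B-\Delta_0)-R^{-2}\mathcal A(L),\qquad\|W\|_F\le\rho\|B-\Delta_0\|_F+\|L\|_F.$$

Every iterate of Step 1 satisfies $1+\|B\|_2+\lambda\|B\|_F\le3R$. By Lemma S1, the entrywise error of $R^{-2}\widehat\Psi_i(B)$ is at most the threshold $\tau_i=3c_1i^3\lambda$. After thresholding, the error at $(j,k)$ is at most $|W_{jk}|$ off the support of $\Delta_0$, and at most $|W_{jk}|+2\tau_i$ on it. By (S.1), the projection does not increase the distance to $\Delta_0$.

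Iterating from $i=m$ to $i=1$, the final $B$ satisfies

$$\|B-\Delta_0\|_F\le\rho^mR\sqrt s+\sum_{i=1}^m\rho^{i-1}\big(\|L\|_F+2\sqrt s\,\tau_i\big)\le C\sqrt s\,\mu.$$

Here we used $\rho^m\le\lambda$ and the bound $\|L\|_F\le C\sqrt{s/p}$ from Proposition 1. Lemma S2 now gives the first claim. The other two follow because $D$ has at most $2s$ nonzero entries, with at most $2d$ in each column. ∎

**Lemma S4.** *Put $E_X=\Gamma_XM_X-I$. On $\mathcal E$, we have $\|M_X\|_2+\|E_X\|_2\le C$ and*

$$|y^\top E_Xz|\le C\lambda|y|_2|z|_2\quad\text{for all }y,z\in\mathcal D.\tag{S.3}$$

*The same holds for $M_Y$ and $E_Y=\Gamma_YM_Y-I$.*

**Proof.** The spectral bounds follow from $\|H_i\|_2\le\rho^i$. Since $\|I-R^{-1}\Gamma_X\|_2\le\rho$, Lemma S1 shows that $H_i^*=(I-R^{-1}\Gamma_X)H_{i-1}$ is feasible in Step 2. Hence

$$|y^\top(H_i-H_i^*)z|\le2c_1i^3\rho^{i-1}\lambda|y|_2|z|_2\quad\text{for }y,z\in\mathcal D.$$

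Telescoping gives

$$E_X=\sum_{i=1}^m(H_{i-1}-H_i^*)-I=-H_m+\sum_{i=1}^m(H_i-H_i^*).$$

Now use $\|H_m\|_2\le\lambda$ and $\sum_ii^3\rho^{i-1}<\infty$. ∎

### S3. Proof of Lemma 1

We work on $\mathcal E$.

*Decomposition.* Put $\Xi_X=I+E_X$ and $\Xi_Y=I+E_Y$, and define

$$f=\Xi_X^\top w_X,\qquad g=\Xi_Y^\top w_Y,\qquad b_X=\Xi_X^\top b,\qquad b_Y=\Xi_Y^\top b.$$

By Proposition 1 and Lemma S4, $|f|_2+|g|_2\le C$ and $|b_X|_2+|b_Y|_2\le C\sqrt{s/p}$. Let

$$\mathcal R(W)=\Xi_X^\top W\Xi_Y-W=E_X^\top W+WE_Y+E_X^\top WE_Y.$$

By (2.3), $\Phi(B)=B+\Xi_X^\top(\Delta_c-B)\Xi_Y$. Substituting (2.2) gives

$$\Phi(B)=\Delta_0+\mathcal R(\Delta_0-B)-fb_Y^\top-b_Xg^\top+\beta fg^\top.\tag{S.4}$$

*Preliminary bounds.* Since $|V|\le s$, we have $|x|_2\le\sqrt{s/p}$. For $E\in\{E_X,E_Y\}$, (S.3) therefore gives

$$|E|_\infty\le C\lambda,\qquad|Ex|_\infty\le C\lambda\sqrt{s/p}\le C\min(\lambda,p^{-1/2}),\qquad|Ex|_2\le C\sqrt s\,\lambda.\tag{S.5}$$

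From (S.2),

$$|D|_1/p\le C\mu,\qquad\lambda|D|_1/\sqrt p\le C\mu,\qquad\lambda^2|D|_1\le C\lambda.\tag{S.6}$$

Write $b=\tilde b+Du$, where $|\tilde b|_2\le C$ and $|Du|_1\le|D|_1/\sqrt p$. For $z\in\{e_1,\dots,e_p,x\}$, the bounds (S.3), (S.5) and (S.6) yield

$$|b^\top Ez|\le|\tilde b^\top Ez|+|Du|_1|Ez|_\infty\le C\mu.$$

By the definition of $V$, $\widetilde\Delta x=\widetilde\Delta u$. Hence

$$b^\top x-\beta=u^\top D(x-u),\qquad x^\top\Delta_0x-\beta=x^\top Dx-u^\top Du,$$

and both are at most $2|D|_1/p$ in magnitude. Together with Proposition 1, these facts give

$$|b_X|_\infty+|b_Y|_\infty+|b_X^\top x-\beta|+|b_Y^\top x-\beta|+|x^\top\Delta_0x-\beta|\le C\epsilon.\tag{S.7}$$

Next, $|\Xi_Xx|_\infty+|\Xi_Yx|_\infty\le Cp^{-1/2}$ and $\mathcal R(D)x=E_X^\top D\Xi_Yx+DE_Yx$. Therefore

$$|\mathcal R(D)x|_\infty\le\frac{C\lambda|D|_1+C\|D\|_1}{\sqrt p}\le C\epsilon,\qquad|x^\top\mathcal R(D)x|\le\frac{C|D|_1}p\le C\epsilon.\tag{S.8}$$

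The first bound also holds for $\mathcal R(D)^\top x$. Finally, $|\Delta_0x|_\infty\le R\sqrt{d/p}$ by (S.1).

*The reference statistics.* Put $\kappa_X=1-f^\top x$ and $\kappa_Y=1-g^\top x$. Since $w_X^\top u=1$,

$$\kappa_X=w_X^\top(u-x)-w_X^\top E_Xx,$$

and similarly for $\kappa_Y$. Proposition 2 applies because $|V|\le s\le\theta p$. By (S.5), for large $C_0$,

$$c_\theta\le\kappa_X,\kappa_Y\le C.\tag{S.9}$$

By (S.1) and (S.2), $\|\widetilde\Delta\|_2+\lambda\|\widetilde\Delta\|_F\le C$. Lemmas S1 and S4 then show that every estimate in Step 3 has error at most $C\lambda$. Define

$$a_*=-\beta\kappa_Yf,\qquad a_*'=-\beta\kappa_Xg,\qquad q_*=\beta\kappa_X\kappa_Y.$$

Take $B=\widetilde\Delta$ in (S.4), and multiply by $x$ on the right, on the left, and on both sides. By (S.7) and (S.8), we can choose $c_2$ so that

$$\max\{|a-a_*|_\infty,\ |a'-a_*'|_\infty,\ |q-q_*|\}\le c_2\epsilon.\tag{S.10}$$

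*Accuracy of the correction.* We claim that

$$|\widehat\Theta_{jk}-\beta f_jg_k|\le C\epsilon(|f_j|+|g_k|),\qquad\|\widehat\Theta\|_F\le C|\beta|.\tag{S.11}$$

If $|q|\le2c_2\epsilon$, then $\widehat\Theta=0$ and $c_\theta^2|\beta|\le|q_*|\le3c_2\epsilon$. The claim follows because $|g_k|\le C$.

If $|q|>2c_2\epsilon$, then $|q_*|\le3|q|/2$, and so $|\beta|\le C|q|$ by (S.9). Let $\bar a$ and $\bar a'$ be the thresholded vectors. By (S.10), they lie within $2c_2\epsilon$ of $a_*$ and $a_*'$ entrywise. Moreover, $|\bar a_j|\le|a_{*j}|\le C|\beta f_j|$ and $|\bar a_k'|\le|a_{*k}'|\le C|\beta g_k|$. Since $a_{*j}a_{*k}'=q_*\beta f_jg_k$,

$$q(\widehat\Theta_{jk}-\beta f_jg_k)=(\bar a_j-a_{*j})\bar a_k'+a_{*j}(\bar a_k'-a_{*k}')+(q_*-q)\beta f_jg_k.$$

The right side is at most $C\epsilon|\beta|(|f_j|+|g_k|)$ in magnitude. Also, $\|\widehat\Theta\|_F\le C\beta^2/|q|$. This proves (S.11).

*Conclusion.* Put $J_0=\beta fg^\top-\widehat\Theta-fb_Y^\top-b_Xg^\top$. By (S.7), (S.11) and Proposition 1,

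$$|(J_0)_{jk}|\le C\epsilon(|f_j|+|g_k|),\qquad\|J_0\|_F\le C\sqrt{s/p}.\tag{S.12}$$

By (S.4), the required decomposition holds with

$$N=A-\Phi(\widetilde\Delta)+E_X^\top DE_Y,\qquad J=J_0+E_X^\top D+DE_Y.$$

Here $|N|_\infty\le C\lambda+C\lambda^2|D|_1\le C\lambda$ and $\|J\|_F\le C\sqrt{s/p}+C\|D\|_F\le C\sqrt s\,\mu$. Since $|De_j|_1\le\sqrt{2d}\,|De_j|_2$, we have $|J_{jk}|\le h_j+h_k$ for

$$h_j=C\epsilon(|f_j|+|g_j|)+C\lambda\sqrt d\,|De_j|_2.$$

Finally, $|h|_2\le C\epsilon+C\lambda\sqrt{sd}\,\mu$, and $\lambda\sqrt{sd}\,\mu\le\sqrt{sd}\,\lambda^2+\sqrt{d/p}$. ∎

### S4. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** We work on $\mathcal E$. Lemmas 1 and S2 give

$$|\check\Delta-\Delta_0|_\infty\le C(\epsilon+\sqrt{sd}\,\lambda^2),\qquad\|\check\Delta-\Delta_0\|_F\le C\sqrt s\,\lambda+4\|J\|_*.$$

If $d^2>s$, use $\|J\|_*\le\|J\|_F\le C\sqrt s\,\mu$. If $d^2\le s$, then $d\lambda\le1$. An admissible set meets each row and column at most $d$ times, so

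$$\|J\|_*\le2\sqrt d\,|h|_2\le C\big(\sqrt d\,\lambda+d/\sqrt p+d\sqrt s\,\lambda^2\big)\le C\big(\sqrt s\,\lambda+d/\sqrt p\big).$$

Thus $\check\Delta$ satisfies (3.1), and the theorem is proved when $n<C_0d^2\log p$. In particular, $\|\check\Delta-\Delta_0\|_F\le C$.

Now suppose that $n\ge C_0d^2\log p$. We show by induction that, just before the update of order $i$ in Step 4, $B$ is symmetric and

$$|(B-\Delta_0)_{jk}|\le\min\{|(\check\Delta-\Delta_0)_{jk}|,\ \delta_{i+1}\}\quad\text{for all }j,k.\tag{S.13}$$

This holds for $i=m$ if $c_3$ is large.

Assume (S.13). Then $\|B\|_2+\lambda\|B\|_F\le C$. Also, $B-\Delta_0$ has at most $2s$ nonzero entries, with at most $2d$ in each row. By (S.5),

$$|\mathcal R(\Delta_0-B)|_\infty\le C(d\lambda+s\lambda^2)\delta_{i+1}\le\delta_{i+1}/4$$

for large $C_0$. Lemma S1, (S.4) and (S.12) now give, for large $c_3$,

$$|F-\Delta_0|_\infty\le Ci^3\lambda+C\epsilon+\delta_{i+1}/4\le\delta_i/2.$$

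Each interval in Step 4 therefore contains the true entry. Moving into that interval cannot increase the error, and it leaves an error of at most $\delta_i$. The update preserves symmetry, so the induction is complete.

It follows that $\widehat\Delta$ inherits (3.1) from $\check\Delta$. Since $2^{-m}\le\lambda$,

$$|\widehat\Delta-\Delta_0|_\infty\le\delta_1=c_32^{-m}+c_3\epsilon\sum_{i=1}^mi^32^{1-i}\le Cc_3\epsilon.$$

This proves (3.2). ∎

**Proof of Corollary 1.** When (3.2) holds, the estimate of a zero entry has magnitude at most $\tau$. The estimate of a nonzero entry has the correct sign and magnitude greater than $\tau$. ∎

### S5. Proof of Theorem 2

**Part (a).** For $|h|_2<1$, put $Q=I+hu^\top$. If $T$ has precision matrix $\Omega$, then

$$Q^{-\top}T=T-\frac{h^\top T}{1+h^\top u}\,u$$

has precision matrix $Q\Omega Q^\top$ and generates the same composition. Applying this map in both groups produces an indistinguishable pair with

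$$\Delta_0'=Q\Delta_0Q^\top=\Delta_0+hb^\top+bh^\top+\beta hh^\top.\tag{S.14}$$

Below we take $\Omega_{X,0}=I$, $\ \|\Delta_0\|_2\le2t$ and $|h|_2=t$. For a small $t=t(R)>0$, all four precision matrices then have eigenvalues in $[1/R,R]$.

If $d=1$ or $s\le5$, take $\Delta_0=te_1e_1^\top$ and $h=te_1$. Then $\Delta_0'=(1+t/\sqrt p)^2\Delta_0$. The distance is at least $2t^2/\sqrt p$ in both norms, which suffices.

Otherwise, let $1\le k,l\le d-1$ be integers with $6kl\le s$. Place $l$ disjoint stars, each with $k$ leaves, on $\{1,\dots,p-1\}$. They fit because $l(k+1)<s\le p$. Let $\Delta_0$ equal $t/\sqrt k$ on every edge, $-t/\sqrt k$ on the diagonal at every leaf, and zero elsewhere. Then $\|\Delta_0\|_2\le2t$. The vector $b$ equals $t\sqrt{k/p}$ at the $l$ centers and vanishes elsewhere.

Take $h=te_p$. By (S.14), $\Delta_0'$ has at most $3kl+2l+1\le s$ nonzero entries, with at most $\max(k,l)+1\le d$ in each row. Thus both pairs belong to $\mathcal U(s,d,R)$, and

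$$|\Delta_0'-\Delta_0|_\infty\ge t^2\sqrt{k/p},\qquad\|\Delta_0'-\Delta_0\|_F\ge t^2\sqrt{kl/p}.$$

For the elementwise claim, choose $l=1$ and $k=\min(d-1,\lfloor s/6\rfloor)\ge d/12$. For the Frobenius claim, choose $k=l=\min(d-1,\lfloor\sqrt{s/6}\rfloor)\ge\min(d,\sqrt s)/5$.

**Part (b).** Put $k=\lceil\theta p\rceil\le\min(s,p)$, $\ V=\{1,\dots,k\}$ and $y=1_V/\sqrt k$. Then $\alpha:=u^\top y=\sqrt{k/p}\ge\sqrt\theta$.

The function $r\mapsto2r/(1+r^2)$ decreases on $[1,\infty)$ and equals $\sqrt{\theta^*}$ at $R$. It therefore equals $\alpha$ at some $r\in[1,r_\theta]$, where $r_\theta<R$ depends only on $\theta$.

If $k=p$, take $\Omega_{X,0}=I$. Otherwise, since $u^\top y=2r/(1+r^2)$, there are orthonormal vectors $o_1,o_2$ with

$$u=\frac{o_1+ro_2}{\sqrt{1+r^2}},\qquad y=\frac{ro_1+o_2}{\sqrt{1+r^2}}.$$

Let $\Omega_{X,0}$ have eigenvalue $r$ on $o_1$, eigenvalue $1/r$ on $o_2$, and eigenvalue 1 on their orthogonal complement. In both cases, $\Omega_{X,0}u=y$.

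Take $\Delta_0=t\operatorname{diag}(1_V)$ with $t>0$, and put $\gamma=\sqrt{1+t\alpha}$. Then $\Omega_{Y,0}u=\gamma^2y$. With $v=y/\sqrt\alpha$, identity (2.1) becomes

$$\Omega_{X,0}=\Omega_{X,c}+vv^\top,\qquad\Omega_{Y,0}=\Omega_{Y,c}+\gamma^2vv^\top.$$

For $h=te_1$, define

$$\Omega_{X,0}'=\Omega_{X,c}+(v+\gamma h)(v+\gamma h)^\top,\qquad\Omega_{Y,0}'=\Omega_{Y,c}+(\gamma v+h)(\gamma v+h)^\top.$$

All four basis precision matrices are within $O(t)$ of $\Omega_{X,0}$ in spectral norm, uniformly in $p$. Since $r\le r_\theta<R$, their eigenvalues lie in $[1/R,R]$ for a small $t=t(R,\theta)$.

Both $u^\top(v+\gamma h)$ and $u^\top(\gamma v+h)$ are positive. Hence (2.1) shows that the primed matrices have compositional precision matrices $\Omega_{X,c}$ and $\Omega_{Y,c}$, and the two pairs are indistinguishable. The cross terms cancel in the difference, leaving

$$\Delta_0'=\Delta_0+(1-\gamma^2)hh^\top=\Delta_0-t^3\alpha\,e_1e_1^\top.$$

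Both pairs lie in $\mathcal U(s,1,R)$, and their differential matrices are at distance at least $t^3\sqrt\theta$. ∎

### S6. Proof of Theorem 3

It suffices to prove a lower bound for each term separately. The identification terms follow from Theorem 2(a). Under one of two indistinguishable pairs, any estimator errs by at least half their distance with probability at least $1/2$.

For the other terms, assume by symmetry that $n_Y=n$, and fix $\Omega_{X,0}=I$. The $X$ sample then carries no information. We also let the estimator observe the log-basis vectors, which can only help it.

*The terms $\lambda$ and $\sqrt s\,\lambda$.* Suppose that $s\ge2$, and put $k=\lceil s/8\rceil$. For large $p$, there are at least $(p/4)^k$ injections $\pi$ from $\{1,\dots,k\}$ into $\{j:p/2<j\le p\}$. At most $2^kp^{k/4}$ of them differ from a given one in at most $k/4$ places. A greedy choice thus yields at least $(p^{3/4}/8)^k\ge p^{k/2}$ injections, any two of which differ in more than $k/4$ places. For each of them, set

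$$\Delta_\pi=\tau\sum_{j\le k}\big(e_je_{\pi(j)}^\top+e_{\pi(j)}e_j^\top\big),\qquad\tau=\lambda/4.$$

If $s=1$, take $k=1$ and use the $p$ matrices $\tau e_je_j^\top$ instead.

For large $C_0'$, these models belong to $\mathcal U(s,1,R)$. They are separated by at least $\tau$ elementwise and by at least $\tau\sqrt k$ in Frobenius norm. Since $1/\omega-1+\log\omega\le2(\omega-1)^2$ for $\omega\ge1/2$, the $Y$ sample under each model has Kullback–Leibler divergence at most $2nk\tau^2=k\log p/8$ from a standard normal sample.

By Fano's inequality, every rule for identifying the model errs, under some model, with probability at least

$$1-\frac{k\log p/8+\log2}{k\log p/2}\ge\frac14.$$

This gives both lower bounds.

*The term $d\lambda^2$.* We adapt the mixture argument of Ren et al. (2015). For $d\le2$ the term is $O(\lambda)$, so let $3\le d\le p^{1/2-\nu}$. Put $k=\lfloor(d-1)/2\rfloor\ge d/4$ and $\tau^2=\nu\lambda^2/2$. Let $h$ equal $\tau$ on a uniformly random $k$-subset of $\{2,\dots,p\}$ and zero elsewhere. Define

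$$\Delta_h=|h|_2^2\,e_1e_1^\top-e_1h^\top-he_1^\top.$$

This matrix has $2k+1\le d$ nonzero entries, and $|h|_2^2\le1/C_0'$. The model therefore belongs to $\mathcal U(s,d,R)$ for large $C_0'$.

The likelihood ratio of one observation $T$ against $N(0,I)$ is $\Lambda_h=\exp(T_1h^\top T-T_1^2|h|_2^2/2)$. Under $N(0,I)$,

$$E(\Lambda_h\Lambda_{h'})=E\exp(T_1^2h^\top h')=(1-2h^\top h')^{-1/2}\le\exp(2h^\top h').$$

Let $O$ be the size of the overlap of two independent supports, so that $P(O\ge j)\le\binom kj\{k/(p-1)\}^j$. The chi-squared divergence of the $n$-sample mixture from the null model $\Delta_0=0$ then satisfies

$$1+\chi^2\le E\,p^{\nu O}\le\Big(1+\frac{kp^\nu}{p-1}\Big)^k\le\exp\Big(\frac{p^{1-\nu}}{p-1}\Big).$$

For large $p$, the total variation distance is thus at most $1/2$. The $(1,1)$ entry of the target is $0$ under the null and $k\tau^2$ under every component of the mixture. By Le Cam's testing bound, any estimator errs by at least $k\tau^2/2\ge\nu d\lambda^2/16$ with probability at least $1/4$ under one of these models. ∎
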